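# Constant Subsidy Rates in Dynamic Cooperative Search Advertising: Tight Guarantees With and Without Retail Competition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quality scores in search engine advertising (SEA) change continually, yet a cooperative advertising program typically reimburses a fixed percentage of the retailer's spending. We determine the worst-case cost of this simplicity in the finite-horizon differential game of Li, Li and Feng (2025), using its feedback equilibrium with affine value functions. Without a competing retailer, we allow arbitrary bounded, possibly random, quality scores. A constant rate computed from the two gross margins alone then earns the manufacturer at least $1/(1+2^{-2/3})\approx 61.35\%$ of its gain under the best agreement. The comparison covers agreements of any form that involve no net payment by the retailer and give it at least its no-subsidy profit. This fraction is best possible. We also find the exact price of anarchy of feedback Stackelberg subsidies for every pair of margins. These guarantees persist under retail competition when alternative agreements are confidential, so that the rival's strategy is held fixed. Publicly announced subsidy schedules behave differently. With deterministic scores, their worst-case advantage over the best constant rate is $\Theta(Q^2)$, where $Q$ is the ratio of the rival's highest quality score to its lowest.

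## 1. Introduction

In cooperative advertising, a manufacturer pays part of a retailer's advertising bill. In SEA, the manufacturer often advertises as well, and the productivity of each firm's spending depends on a quality score that changes over time. Li, Li and Feng (2025) model this market as a finite-horizon differential game, without a rival retailer (Scenario I) and with one (Scenario II). They characterize the equilibrium by coupled Riccati equations and search numerically for the best constant subsidy rate.

That approach leaves two questions open. First, is a constant rate a good instrument at all? A manufacturer could use seasonal rates, spending thresholds, bonuses, or promises about its own campaigns. Optimizing over constant rates does not reveal what is lost by ignoring these options. Second, can a rate be chosen without knowing future quality scores? The numerical search needs their entire paths, which advertisers cannot observe in advance.

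One-period calculations do not settle these questions. Each channel member cuts its current effort when it expects its partner to advertise later, and changing scores can shift the burden between them many times. A rival adds a further effect, because it spends less on customers whom it expects to lose again.

We answer both questions with bounds that hold along every score path.

1. **A constant rate is within a fixed factor of the best agreement.** Offer no subsidy if the manufacturer's margin is at most $2^{1/3}$ times the retailer's. Otherwise, share the retailer's cost in proportion to margins. In Scenario I, this rule earns at least $1/(1+2^{-2/3})$ of the manufacturer's gain under any agreement that the retailer would accept and that requires no net payment from it. No subsidy schedule guarantees more (Proposition 2).
2. **Dynamics do not worsen the price of anarchy.** Let $\nu$ be the retailer's share of the channel margin. Under feedback Stackelberg subsidies, worst-case channel efficiency in Scenario I is exactly $1-\nu^2$. If the manufacturer does not advertise, the worst case over all margins is exactly $8/9$ (Proposition 3).
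3. **Competition matters through public commitment.** The preceding guarantees hold against a rival that does not observe changes to the agreement (Proposition 4). With deterministic scores, a public schedule can outperform every constant rate by a factor of order $Q^2$, and by no larger order (Proposition 5). Only the fluctuation of the rival's score enters this bound.

Section 2 reviews related work, and Section 3 formulates the model. Sections 4 and 5 analyze the two scenarios. Section 6 studies public commitments under competition, and Section 7 concludes. All proofs are in Appendix A.

## 2. Literature Review

### 2.1 Cooperative advertising and competition

The analysis of advertising allowances goes back to Berger (1972), and Jørgensen and Zaccour (2014) survey the game-theoretic literature. He et al. (2009) derive feedback Stackelberg subsidies under the dynamics of Sethi (1983). Ezimadu and Nwozo (2018) include the manufacturer's own advertising. Martín-Herrán and Sigué (2017) study changing support rates in a two-period game. Zhang et al. (2013) coordinate a channel with two-way subsidies, under which the retailer also pays for the manufacturer's advertising.

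He et al. (2011) add a rival retailer, with dynamics of the type introduced by Sorger (1989), and find that support is higher under competition. Chutani and Sethi (2018) allow competition at both channel levels. For SEA, Cao and Ke (2019) study a static auction model, and Li et al. (2025) introduce the dynamic game used here. The strategic value of observable contracts, and its dependence on observability, are due to work such as Fershtman and Judd (1987) and Katz (1991).

### 2.2 Guarantees for simple contracts

Worst-case analysis of simple contracts appears in Hurwicz and Shapiro (1978), Carroll (2015) and Dütting et al. (2019). Chu and Sappington (2007) evaluate simple cost sharing in procurement, and Perakis and Roels (2007) bound the inefficiency of price-only supply contracts. We adopt their viewpoint, although their models have no evolving market share.

The closest dynamic work is Başar and Zhu (2011), who bound the price of anarchy in scalar linear-quadratic differential games. Scenario I without decay becomes such a game in the variable $\sqrt{1-x}$. Their bounds concern cost ratios with constant coefficients over an infinite horizon, and they do not compare contracts.

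### 2.3 Summary

Table 1 positions this study. To our knowledge, no earlier work gives a tight profit guarantee for subsidy rates in these advertising differential games.

Table 1. Closely related work.

| Reference | Dynamic state | Changing ad effectiveness | Worst-case bound | Comparison with optimal contracts |
|---|---|---|---|---|
| He et al. (2011) | Yes | | | |
| Chutani and Sethi (2018) | Yes | | | |
| Li et al. (2025) | Yes | Deterministic | | |
| Başar and Zhu (2011) | Yes | | Yes | |
| Dütting et al. (2019) | | | Yes | Yes |
| This study | Yes | Deterministic or random | Yes | Yes |

## 3. Model formulation

The manufacturer and Retailer-1 form an alliance with market share $x(t)$ on $[0,T]$, where $x(0)=x_0\in[0,1)$. Their efforts are $v$ and $u_1$. In Scenario II, Retailer-2 exerts effort $u_2$. Firm $i\in\{1,2,M\}$ has margin $c_i>0$, advertising effectiveness $\rho_i>0$ and quality score $q_i(t)\ge0$. The discount rate is $r\ge0$.

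The scores are bounded and progressively measurable with respect to a common filtration $(\mathcal F_t)$ that satisfies the usual conditions and has trivial $\mathcal F_0$. Efforts are nonnegative, progressively measurable and square integrable. Table 2 lists further notation.

Table 2. Notation.

| Symbol | Definition |
|---|---|
| $y,\ z$ | $1-x,\ \sqrt{1-x}$ |
| $a,\ b,\ k$ | $(\rho_1q_1/2)^2,\ (\rho_Mq_M/2)^2,\ c_2(\rho_2q_2/2)^2$ |
| $C,\ \nu$ | $c_1+c_M,\ c_1/C$ |
| $\langle f\rangle$ | $\mathbb E\int_0^Te^{-rt}f(t)\,dt$ |
| $K$ | $1+2^{-2/3}=1.62996\ldots$ |

### 3.1 Advertising response function

The market share follows

$$\dot x=U\sqrt{1-x}-\mu x,\qquad U=2\sqrt a\,u_1+2\sqrt b\,v.\tag{1}$$

In Scenario I, the loss rate $\mu\ge0$ is any given bounded, progressively measurable process. Li et al. (2025) take $\mu=0$, and a constant $\mu$ gives Sethi's decay term. In Scenario II, $\mu x$ is replaced by $\rho_2q_2u_2\sqrt x$. In both cases the right side is nonincreasing in $x$, so solutions in $[0,1]$ are unique and obey the comparison principle.

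### 3.2 Profit functions

Let $P$ be the expected present value of the manufacturer's net payments to Retailer-1. The profits are

$$J_1=\langle c_1x-u_1^2\rangle+P,\qquad J_M=\langle c_Mx-v^2\rangle-P,\qquad J_2=\langle c_2y-u_2^2\rangle.\tag{2}$$

A *subsidy schedule* is a progressively measurable rate $\theta(t)\ge0$ with $\sup\theta<1$. It pays $P=\langle\theta u_1^2\rangle$. As in Li et al. (2025), it is a unilateral offer, after which the firms choose their efforts.

For a given $\mu$, let $X_0$ be the value of $\langle x\rangle$ when $U\equiv0$. The *gain* of firm $i\in\{1,M\}$ is $G_i=J_i-c_iX_0$. Gains exclude revenue that would arrive without advertising, so our guarantees for gains imply the same guarantees for profits.

Finally, for bounded processes $Y$ and $f$, we write $DY=f$ if

$$Y(t)=\mathbb E\Big[\int_t^Te^{-r(s-t)}f(s)\,ds\,\Big|\,\mathcal F_t\Big],$$

and we put $D_\mu Y=DY+\mu Y$. With deterministic data, $DY=f$ simply means $rY-\dot Y=f$ and $Y(T)=0$.

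## 4. Scenario I: no competing retailer

### 4.1 Equilibrium analysis

Let $c_1n(t)$ and $c_Mm(t)$ be the two firms' marginal values of market share, and put $p=c_1n/(1-\theta)$. The equilibrium equations are

$$D_\mu n=1-(ap+2bc_Mm)\,n,\qquad D_\mu m=1-(2ap+bc_Mm)\,m+\frac{\theta ap^2}{c_M}.\tag{3}$$

With deterministic scores and $\mu=0$, these are Equations (20) and (22) of Li et al. (2025).

We also consider the *feedback Stackelberg rate* $\theta^F$ of He et al. (2009). At each instant it maximizes the manufacturer's Hamiltonian, given the retailer's reaction. Since $\theta p^2=p(p-c_1n)$, this means maximizing $2c_Mmp-p(p-c_1n)$ over $p\ge c_1n$, which gives

$$p=\max\{c_1n,\ c_Mm+c_1n/2\},\qquad\theta^F=1-c_1n/p.\tag{4}$$

**Proposition 1.** *For every subsidy schedule, and for rule (4), system (3) has a unique bounded solution. This solution is nonnegative, and the policies*

$$u_1^*=\sqrt a\,p\sqrt{1-x},\qquad v^*=\sqrt b\,c_Mm\sqrt{1-x}\tag{5}$$

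*form a feedback equilibrium in efforts.*

**Proof.** See Appendix A1.

Throughout, "equilibrium" means this one, whose value functions are affine in $x$. We denote its profits and gains by $J_i(\theta)$ and $G_i(\theta)$.

### 4.2 The manufacturer's guarantee

An *agreement* specifies any efforts $(u_1,v)$ and any payment $P\ge0$. It is *acceptable* if $G_1\ge G_1(0)$. Let $\mathrm{OPT}$ be the supremum of $G_M$ over acceptable agreements.

This benchmark is generous. It allows both efforts to be contracted as functions of the whole history, and it imposes no incentive constraints. It therefore covers nonlinear reimbursement, bonuses and matching commitments.

Define two constant rates:

$$\theta^P=\frac{c_M}{c_1+c_M},\qquad \hat\theta=\begin{cases}0,&c_M\le2^{1/3}c_1,\\ \theta^P,&c_M>2^{1/3}c_1.\end{cases}\tag{6}$$

**Proposition 2.** (a) *For all margins, quality scores, loss rates, horizons, discount rates and initial shares,*

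$$G_M(\hat\theta)\ \ge\ \frac{\mathrm{OPT}}{1+2^{-2/3}}.\tag{7}$$

(b) *No larger fraction holds for all instances, even if $\hat\theta$ is replaced by the best subsidy schedule for each instance. This is so already for constant scores and $\mu=0$.*

**Proof.** See Appendix A2.

The optimized constant rate of Li et al. (2025) earns at least as much as $\hat\theta$, so its worst-case ratio is also exactly $1/K$. Knowing the scores can improve profit in a particular market, but it cannot improve the guarantee.

The extremal example shows what subsidies miss. In it, the better agreement is essentially an exchange of effort: each firm advertises more because its partner does, and almost no money changes hands.

### 4.3 Channel performance

Let $W$ be the supremum of $G_1+G_M$ over all efforts. This is the gain of a vertically integrated channel.

**Proposition 3.** (a) *The feedback Stackelberg rate satisfies*

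$$G_1(\theta^F)+G_M(\theta^F)\ge(1-\nu^2)\,W.$$

*For each pair of margins, no subsidy rule guarantees a larger fraction for all quality scores.*

(b) *If $q_M\equiv0$, then $G_1(\theta^F)+G_M(\theta^F)\ge\frac89W$. No larger fraction holds for all such instances.*

(c) *The constant rate $\theta^P$ satisfies*

$$G_1(\theta^P)+G_M(\theta^P)\ge\min\{9/10,\ 1-\nu^2\}\,W.$$

*This guarantee is best possible whenever $c_M\le(\sqrt{10}-1)c_1$.*

**Proof.** See Appendix A3.

The fractions $1-\nu^2$ and $8/9$ are elementary in the one-period game with linear response. Proposition 3 shows that saturation, decay, uncertainty and free riding over time never produce a worse case. With equal margins, for example, a 50% subsidy always secures three quarters of the integrated gain.

## 5. Scenario II: independent retailer competition

Under (5), the alliance wins customers at the rate $\lambda(1-x)$, where $\lambda=2ap+2bc_Mm$. Let $c_2\gamma(t)$ be Retailer-2's marginal value of its own share. Then

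$$D\gamma=1-(\lambda+k\gamma)\gamma,\qquad u_2^*=\sqrt{c_2k}\,\gamma\sqrt x,\qquad\mu=2k\gamma.\tag{8}$$

If the alliance changes its agreement confidentially, Retailer-2 keeps the feedback rule $u_2^*$. The alliance then faces (1) with an unchanged loss rate $\mu$.

**Proposition 4.** (a) *For every subsidy schedule, and for rule (4), system (3), (8) has a unique bounded solution. It is nonnegative, and $(u_1^*,u_2^*,v^*)$ is a feedback equilibrium in efforts.*

(b) *The lower bounds in Propositions 2 and 3 hold at the Scenario II equilibria under $\hat\theta$, $\theta^F$ and $\theta^P$, respectively. In each case, $\mathrm{OPT}$, $G_1(0)$ and $W$ are evaluated against Retailer-2's feedback rule in that equilibrium.*

**Proof.** See Appendix A1 for (a). Part (b) follows because Propositions 2 and 3 allow any bounded $\mu\ge0$. ∎

Thus no acceptable confidential renegotiation of $\hat\theta$ can multiply the manufacturer's gain by more than $K$, however strong the rival is.

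## 6. The impact of retail competition

A public announcement can also change the rival's rule. By (8), a promise to win customers back quickly lowers $\gamma$ and discourages the rival from advertising. To measure this effect, we assume in this section that scores and schedules are deterministic and that $\inf q_2>0$. Put

$$Q=\frac{\sup_tq_2(t)}{\inf_tq_2(t)}.$$

A *public plan* commits the alliance to policies $u_1=\phi_1(t)\sqrt{1-x}$ and $v=\phi_M(t)\sqrt{1-x}$, with bounded $\phi_1,\phi_M\ge0$. Retailer-2 responds optimally. The plan includes a payment $P\ge0$ that leaves $J_1\ge0$.

The equilibrium under any subsidy schedule is a public plan, since Retailer-1 can secure a nonnegative profit by not advertising. Threats with other kinds of dependence on $x$ are outside this class.

**Proposition 5.** (a) *Every public plan satisfies*

$$J_M\le240\,Q^2\,J_M(\hat\theta),\tag{9}$$

*where $J_M(\hat\theta)$ is the Scenario II equilibrium profit.*

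(b) *Fix any margins. For every sufficiently large $Q$, there is an instance with score ratio $Q$ in which some subsidy schedule gives $J_M\ge0.3\,c_M$, while the supremum of $J_M(\theta)$ over constant rates is $O(Q^{-2})$. The implied constant depends only on the margins.*

**Proof.** See Appendices A4 and A5.

We have not optimized the factor 240, but the exponent 2 is exact. Fluctuating scores without competition cost a constant rate only a bounded factor. So does competition from a rival with a stable score, however much the alliance's own scores vary. The loss relative to public schedules can become unbounded only when the rival's score fluctuates.

In the example for (b), the rival's score rises sharply for a short period. A schedule promises heavy support around that period and deters the attack. A constant rate high enough to do the same must also pay for wasteful advertising at other times.

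## 7. Conclusions

### 7.1 Theoretical contributions

We have determined the manufacturer's exact worst-case loss from using subsidy rates, the exact price of anarchy of feedback subsidies, and the order of the value of public scheduling under competition. The proofs do not solve the Riccati equations. They identify inequalities between marginal values that are preserved along every score path.

### 7.2 Practical implications

A manufacturer can obtain the best possible worst-case guarantee against acceptable agreements from gross margins alone. When its margin is small relative to the retailer's, reciprocal advertising commitments can be worth substantially more than any reimbursement rate. A publicly announced schedule deserves particular attention when a rival's score is expected to rise sharply.

### 7.3 Future research

Open problems include the best constant in (9), its extension to random scores, and guarantees under budget constraints or with several subsidized retailers.

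## Appendix A

### A1. Proof of Propositions 1 and 4(a)

The relation $DY=f$ says that $Y(T)=0$ and that $Y-\int(rY-f)\,dt$ is a martingale. Integration by parts gives two facts.

First, if $DY+hY=f$ with $h$ bounded, then

$$Y(t)=\mathbb E\Big[\int_t^Te^{-\int_t^s(r+h)}f(s)\,ds\,\Big|\,\mathcal F_t\Big].\tag{A1}$$

In particular, $f\ge0$ implies $Y\ge0$.

Second, along any solution of (1),

$$\mathcal I(Y):=(1-x_0)Y(0)+\langle\mu Y\rangle=\langle yD_\mu Y+UzY\rangle.\tag{A2}$$

The functional $\mathcal I$ is linear, positive and independent of the alliance's efforts.

Let $R$ solve $D_\mu R=1$. Then $R>0$ before $T$, and (A1) and (A2) give

$$X_0=x_0R(0),\qquad\langle x\rangle=X_0+\langle UzR\rangle.\tag{A3}$$

*Existence and uniqueness.* Consider (3), together with (8) in Scenario II. Move the $\mu$ terms to the right sides. There, replace $n$ and $\gamma$ by their projections on $[0,T]$, and $m$ by its projection on $[0,\bar m]$. The right sides become bounded and Lipschitz, so contraction in an exponentially weighted supremum norm gives a solution.

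The projection of a variable $Y$ equals $\chi Y$ for some $\chi\in[0,1]$. The equations for $n$ and $\gamma$ therefore have the form $DY+hY=1$ with $h\ge0$, and (A1) gives $0\le n,\gamma\le T$.

For a schedule, $\theta ap^2/c_M$ has a bound $B$ that is independent of $\bar m$. Then (A1) gives $0\le m\le T(1+B)$, and we take this as $\bar m$. Under (4),

$$0\le\theta p^2=p(p-c_1n)\le c_Mpm,\tag{A4}$$

so the equation for $m$ also has the form $Dm+hm=1$ with $h\ge0$, and $\bar m=T$ suffices.

The projections are thus inactive. Bounded solutions are unique because the original system is locally Lipschitz.

*Best responses.* Evaluate the starred policies at the actual state. If only Retailer-1 deviates, (A2) and $c_1n=(1-\theta)p$ give

$$\langle c_1y+(1-\theta)u_1^2\rangle=c_1\mathcal I(n)+\langle(1-\theta)(u_1-u_1^*)^2\rangle.$$

If only the manufacturer deviates,

$$\langle c_My+\theta u_1^2+v^2\rangle=c_M\mathcal I(m)+\langle(v-v^*)^2\rangle.$$

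If the alliance uses any bounded rate $\lambda\ge0$ and $\gamma$ solves (8), integration by parts of $e^{-rt}\gamma x$ gives

$$\langle c_2x+u_2^2\rangle=c_2\big(x_0\gamma(0)+\langle\lambda\gamma\rangle\big)+\langle(u_2-u_2^*)^2\rangle.$$

Each left side is a constant minus the deviator's profit, so the starred policies are best responses. The same identities hold conditionally from any time and state. ∎

Since $\mathcal I(R)$ equals $\langle y\rangle$ when $U\equiv0$, we also obtain

$$G_1(\theta)=c_1\mathcal I(R-n),\qquad G_M(\theta)=c_M\mathcal I(R-m).\tag{A5}$$

### A2. Proof of Proposition 2

We first bound how far apart the two marginal values can be.

**Lemma 1.** *Every solution in Proposition 1 satisfies $n\le R$ and $n^2\le mR$. In addition:*

- *$m\le R$ if $\theta\in\{0,\theta^P,\theta^F\}$;*
- *$m^2\le nR$ if $\theta\in\{0,\theta^P\}$;*
- *$n\le m$ if $\theta=\theta^P$.*

**Proof.** Fix $t$ and put

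$$[Z]=\mathbb E\Big[\int_t^Te^{-\int_t^s(r+\mu)}Z(s)\,ds\,\Big|\,\mathcal F_t\Big],\qquad\alpha(s)=e^{-\int_t^sap},\qquad\zeta(s)=e^{-\int_t^sbc_Mm}.$$

By (A1), $R=[1]$, $n=[\alpha\zeta^2]$ and $m\ge[\alpha^2\zeta]$. Hence $n\le R$, and the Cauchy–Schwarz inequality gives $n^2\le R[\alpha^2\zeta^4]\le Rm$.

If $\theta=0$, then $m=[\alpha^2\zeta]\le R$ and $m^2\le R[\alpha^4\zeta^2]\le Rn$.

If $\theta=\theta^P$, then $p=Cn$ and $D_\mu m=1-ap(2m-n)-bc_Mm^2$. Thus

$$D_\mu(m-n)+(2ap+bc_Mm)(m-n)=bc_Mmn\ge0,$$

so $m\ge n$. It follows that $D_\mu m\le1-(ap+bc_Mm)m$. Therefore $m\le[\alpha\zeta]\le R$ and $m^2\le R[\alpha^2\zeta^2]\le Rn$.

If $\theta=\theta^F$, then (A4) gives $D_\mu m\le1$, so $m\le R$. ∎

*Step 1: an upper bound for all agreements.* For $\omega\in(0,1]$, put $\ell=\omega c_1/c_M$ and

$$W_\omega=\sup_{u_1,v}\ \big\{(1+\ell)c_M(\langle x\rangle-X_0)-\langle\omega u_1^2+v^2\rangle\big\}.$$

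Because $P\ge0$ and $\omega\le1$, every agreement satisfies

$$G_M+\omega G_1\le W_\omega.\tag{A6}$$

Let $\sigma\ge0$ solve

$$D_\mu\sigma=1+\ell-c_M(a/\omega+b)\sigma^2.$$

It exists by the argument in A1. By (A2),

$$\langle(1+\ell)c_My+\omega u_1^2+v^2\rangle=c_M\mathcal I(\sigma)+\big\langle\omega(u_1-\sqrt a\,c_M\sigma z/\omega)^2+(v-\sqrt b\,c_M\sigma z)^2\big\rangle.$$

Hence $W_\omega=c_M\mathcal I((1+\ell)R-\sigma)$.

We will choose $\ell\le2^{-1/3}$, with $\omega\le1$, such that

$$W_\omega\le K\,G_M(\hat\theta)+\omega\,G_1(0).\tag{A7}$$

Together with (A6) and acceptability, this proves (7).

*Step 2: reduction to two algebraic inequalities.* Let $(n,m,p)$ correspond to $\hat\theta$, and let $(n_0,m_0)$ correspond to the rate $0$. Put

$$\psi=Km+\ell n_0-(K-1)R.$$

By (A5), the right side of (A7) minus the left side equals $c_M\mathcal I(\sigma-\psi)$. System (3) gives

$$D_\mu\psi=1+\ell-c_M(aH_1/\omega+bH_2),$$

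where

$$H_1=\frac{\ell K}{c_1}\Big(2pm-\frac{\hat\theta p^2}{c_M}\Big)+\ell^2n_0^2,\qquad H_2=Km^2+2\ell n_0m_0.$$

Write $\psi_+=\max\{\psi,0\}$. It suffices to prove

$$\psi_+^2\le\min\{H_1,H_2\}.\tag{A8}$$

Indeed, (A8) implies

$$D_\mu(\sigma-\psi)\ge-c_M(a/\omega+b)(\sigma^2-\psi_+^2)=-h(\sigma-\psi)$$

for a bounded $h$, since $\sigma\ge0$ and $s\mapsto s_+^2$ is locally Lipschitz. Then $\sigma\ge\psi$ by (A1).

Inequality (A8) is homogeneous, so we divide all marginal values by $R$ and take $R=1$. In both cases below $H_1,H_2\ge0$, so we may assume $\psi>0$.

*Step 3: the case $c_M\le2^{1/3}c_1$.* Take $\ell=2^{-1/3}$. Then $\omega\le1$, $K=1+\ell^2$, $2\ell^3=1$ and $(n_0,m_0)=(n,m)$. With $S=m+\ell n$,

$$\psi=S-\ell^2(1-m),\qquad H_1=S^2-m(m-n),\qquad H_2=S^2-\ell^2(n^2-m^2).$$

Since $0<\psi\le S$, we have $\psi^2\le S^2-\ell^2S(1-m)$.

Lemma 1 gives $n^2-m^2\le m(1-m)\le S(1-m)$, so $\psi^2\le H_2$.

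It also gives $m(m-n)\le m^2(1-m)$ and $\ell^2S\ge\ell^2(1+\ell)m^2\ge m^2$, so $\psi^2\le H_1$.

*Step 4: the case $c_M>2^{1/3}c_1$.* Take $\ell=\min\{3/5,\ c_1/c_M\}$, so that $\omega\le1$. We have

$$\ell KC/c_1\ge1+2\ell.$$

For $\ell=3/5$, this follows from $K(1+2^{1/3})>11/3$. For $\ell=c_1/c_M\le3/5$, the left side is $K(1+\ell)$, and the claim follows from $K>8/5$.

Since $p=Cn$, $m^2\le n\le m$ and $m_0\ge n_0^2$, it follows that

$$H_1=\frac{\ell KC}{c_1}(2nm-n^2)+\ell^2n_0^2\ge(1+2\ell)m^3(2-m)+\ell^2n_0^2,\qquad H_2\ge Km^2+2\ell n_0^3.$$

Consider $H_2$ first. For fixed $n_0$, the function $\psi^2-Km^2-2\ell n_0^3$ is convex in $m$, and it is nonpositive where $\psi=0$. It remains to check $m=1$. Using $\ell\le3/5$ and $n_0(n_0-2/3)^2\ge0$,

$$(1+\ell n_0)^2-2\ell n_0^3\le1+\tfrac65(n_0-n_0^3)+\tfrac9{25}n_0^2\le1+\tfrac{26}{15}n_0-\tfrac{31}{25}n_0^2<1.61<K.$$

For $H_1$, put $\epsilon=1-m$ and $\varphi=1-K\epsilon$, so that $\psi=\varphi+\ell n_0$. If $\varphi\le0$, then $\psi^2\le\ell^2n_0^2\le H_1$. Otherwise $\epsilon<5/8$ and $0<\varphi\le1-8\epsilon/5$, and

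$$\frac{\psi^2-\ell^2n_0^2}{1+2\ell}\le\frac{\varphi^2+2\ell\varphi}{1+2\ell}\le\frac{5\varphi^2+6\varphi}{11}.$$

Finally,

$$11m^3(2-m)-5\varphi^2-6\varphi\ge\epsilon(3.6-12.8\epsilon+22\epsilon^2-11\epsilon^3)\ge\epsilon(3.6-12.8\epsilon+15\epsilon^2)\ge0,$$

because the last quadratic has negative discriminant. This proves (A8) and part (a).

*Step 5: sharpness.* For any schedule, $\theta p^2\ge p^2-c_1Rp$. Hence (A3) and (5) give

$$G_M(\theta)=\big\langle ay(2c_MRp-\theta p^2)+bc_M^2y(2Rm-m^2)\big\rangle\le\big\langle\big((c_M+c_1/2)^2a+c_M^2b\big)R^2\big\rangle.\tag{A9}$$

Take $\mu=r=x_0=0$, $T=1$, $c_1=2$, $c_M=1$, and constant scores with $b=2a$. Then $R=1-t$, and (A9) gives $G_M(\theta)\le2a$ for every schedule.

Let $a\to0$. Without a subsidy, $n_0$ and $m_0$ equal $R+O(a)$ and $z=1+O(a)$, so (A3) gives $G_1(0)=4a+O(a^2)$.

With $\ell=2^{-1/3}$, consider the efforts

$$u_1=(2+2/\ell)\sqrt a\,R,\qquad v=(1+\ell)\sqrt b\,R.$$

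Before payments, and up to $O(a^2)$, (A3) gives

$$G_1=\tfrac13\big(4a-4a/\ell^2+4b(1+\ell)\big)=4a,\qquad G_M=\tfrac13\big(4a+4a/\ell+b(1-\ell^2)\big)=2Ka.$$

A payment of order $a^2$ makes this agreement acceptable. Thus $\mathrm{OPT}\ge2Ka-O(a^2)$, which proves (b). ∎

### A3. Proof of Proposition 3

Put $S=\nu n+(1-\nu)m$, $\Delta_1=S-p/C$ and $\Delta_2=\nu n$. By (A5), (3) and $\theta p^2=p(p-c_1n)$,

$$G_1+G_M=C\,\mathcal I(R-S),\qquad D_\mu S=1-C\big(a(S^2-\Delta_1^2)+b(S^2-\Delta_2^2)\big).$$

Step 1 of A2 with $\omega=1$ gives $W=C\,\mathcal I(R-S^*)$, where $S^*\ge0$ and $D_\mu S^*=1-C(a+b)(S^*)^2$.

Fix $\eta\in(0,1)$ and suppose that

$$\frac{(S-\eta R)_+^2}{1-\eta}\le S^2-\Delta_j^2\tag{A10}$$

for $j=1,2$. If $b\equiv0$, only $j=1$ is needed. Then $\psi=(S-\eta R)/(1-\eta)$ satisfies $D_\mu\psi\le1-C(a+b)\psi_+^2$. As in Step 2 of A2, we get $S^*\ge\psi$. Equivalently, $R-S\ge(1-\eta)(R-S^*)$, so $G_1+G_M\ge(1-\eta)W$.

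To check (A10), normalize $R=1$. Lemma 1 gives $n^2\le S\le1$. Condition (A10) holds whenever

$$|\Delta_j|\le S\quad\text{and}\quad\Delta_j^2\le\eta S,\tag{A11}$$

because its left side vanishes for $S\le\eta$ and is at most $S(S-\eta)$ otherwise. In particular, it holds for $j=2$ whenever $\eta\ge\nu^2$.

Under $\theta^F$, we have $\Delta_1=\min\{(1-\nu)m,\ \nu n/2\}$. Thus $0\le\Delta_1\le\Delta_2$ and $\Delta_1\le S/3$. Condition (A11) holds for $j=1$ with $\eta=\nu^2$, and also with $\eta=1/9$. This proves the bounds in (a) and (b).

Under $\theta^P$, we have $\Delta_1=S-n$. Lemma 1 gives $S^2\le m^2\le n\le S$, so $0\le\Delta_1\le S(1-S)$. For $\eta=1/10$, condition (A10) with $j=1$ therefore follows from

$$(1-S)^2(1+9S^2)\le9/10\qquad(1/10\le S\le1).$$

The interior critical points of the left side are $1/6$ and $1/3$, and its maximum on this interval is $8/9$. The left side of (A10) is nonincreasing in $\eta$, so both conditions hold with $\eta=\max\{1/10,\nu^2\}$. This proves the bound in (c).

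For sharpness, take $\mu=r=x_0=0$, $T=1$ and small constant $a,b$. Then $W\sim C^2(a+b)/3$.

If $a=0$, the subsidy is irrelevant, and (A3) gives a channel gain asymptotic to $(2Cc_M-c_M^2)b/3$. The efficiency tends to $1-\nu^2$. This proves sharpness in (a), and in (c) when $\nu^2\ge1/10$.

If $b=0$ and $c_1=2c_M$, rule (4) gives $p=\frac23CR+O(a)$. The efficiency tends to $2\cdot\frac23-(\frac23)^2=\frac89$. ∎

### A4. Proof of Proposition 5(a)

Let $g$ solve $Dg=1-kg^2$. This is the rival's normalized marginal value when the alliance never advertises. For any $\lambda\ge0$, the solution of (8) satisfies

$$D(g-\gamma)+k(g+\gamma)(g-\gamma)=\lambda\gamma\ge0.$$

Hence $0\le\gamma\le g$. Also $g\le(\inf k)^{-1/2}$, since $g(T)=0$ and $\dot g>0$ above that level. With $\kappa=(\sup k)^{1/2}$, we therefore have $\kappa g\le Q$.

The next lemma bounds the market share that deterrence can add.

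**Lemma 2.** *Let $x$ and $U$ be the paths under a public plan. Let $\bar x$ solve (1) with the same function $U(t)$, the same initial share, and the loss rate $2kg$. Then $\langle x\rangle\le\frac{15}2Q\langle\bar x\rangle$.*

**Proof.** Under the plan, $U=\lambda z$ for a bounded $\lambda\ge0$. By A1, the rival's best response gives $\dot x=\lambda y-2k\gamma x$. Put $\bar z=\sqrt{1-\bar x}$. Comparison and $x_0<1$ give $\bar z\ge z>0$. All derivatives below are taken almost everywhere.

Define

$$\Gamma=\kappa\gamma,\qquad Z=\sqrt{y+\Gamma^2},\qquad F=Z-\Gamma\in(0,z].$$

Since $\dot\Gamma=(r+\lambda+k\gamma)\Gamma-\kappa$,

$$Z\dot F=\tfrac12\dot y-F\dot\Gamma=k\gamma x+\kappa F-(r+k\gamma)F\Gamma-\lambda(y/2+F\Gamma).$$

Here $k\gamma x+\kappa F\ge kxZ/\kappa$, because $kx\le\kappa^2$. Also $F\Gamma\le y/2$, $\Gamma\le Z$ and $y/Z\le z$. Therefore

$$\dot F\ge kx/\kappa-(r+k\gamma)F-U.\tag{A12}$$

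Put $\delta=g-\gamma$ and $\Psi=\delta^2F\bar z$. We have

$$\dot\delta=(r+k(g+\gamma))\delta-\lambda\gamma,\qquad\dot{\bar z}\ge-U/2.$$

Combining these with (A12), $\lambda F\le U$ and $F\le\bar z$ gives

$$\dot\Psi-r\Psi\ge\frac{k\delta^2x\bar z}{\kappa}-\Big(2\gamma\delta+\frac32\delta^2\Big)U\bar z\ge\frac{k\delta^2x\bar z}{\kappa}-\frac32g^2U\bar z.$$

Direct differentiation also gives

$$\frac{d}{dt}(gx)-rgx=-x+kg(g-2\gamma)x+gUz\le-x+k\delta^2x+gU\bar z,$$

$$\frac{d}{dt}(g\bar x)-rg\bar x=-\bar x-kg^2\bar x+gU\bar z.$$

Now let $\Phi=g(x+\bar x)-\kappa\Psi$. Since $1-\bar z\le\bar x$, we have $\delta^2x(1-\bar z)\le g^2\bar x$. The last three displays then imply

$$\dot\Phi-r\Phi\le-x+\big(2g+\tfrac32\kappa g^2\big)U\bar z.$$

We have $\Phi(T)=0$ and $\Phi(0)\le2g(0)x_0$, so integration yields

$$\langle x\rangle\le2g(0)x_0+\big\langle\big(2g+\tfrac32\kappa g^2\big)U\bar z\big\rangle.\tag{A13}$$

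Let $\bar R$ solve $D\bar R+2kg\bar R=1$. Put $s=\kappa g\le Q$ and $Y=g\sqrt{1+s^2}$. Then

$$DY+2kgY=\frac{1+2s^2+kg^2-rgs^2}{\sqrt{1+s^2}}\le\frac{1+3s^2}{\sqrt{1+s^2}}\le3Q.$$

By (A1), $Y\le3Q\bar R$. Consequently,

$$2g+\tfrac32\kappa g^2\le\tfrac52Y\le\tfrac{15}2Q\bar R.$$

Substitute this into (A13) and use $\langle\bar x\rangle=x_0\bar R(0)+\langle U\bar z\bar R\rangle$, which is (A3). ∎

Now let $\mu$ be the equilibrium loss rate under $\hat\theta$, so that $\mu\le2kg$. Evaluate $X_0$, $W_\omega$ and $G_i(0)$ against this $\mu$, with $\ell$ and $\omega$ as chosen in A2.

Put $w=15Q/2$, and let $\tilde x$ solve (1) with efforts $(u_1/w,v/w)$ and loss rate $\mu$. The function $\bar x/w$ is a subsolution of that equation. Lemma 2 therefore gives $\langle x\rangle\le w^2\langle\tilde x\rangle$.

Since the plan has $J_1\ge0$ and $P\ge0$,

$$J_M\le J_M+\omega J_1\le(1+\ell)c_M\langle x\rangle-\langle\omega u_1^2+v^2\rangle\le w^2\big((1+\ell)c_MX_0+W_\omega\big).\tag{A14}$$

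It remains to bound $W_\omega$. Applying (A6) and (A7) to the no-subsidy outcome gives $G_M(0)\le KG_M(\hat\theta)$. Lemma 1 gives $R-n_0\le2(R-m_0)$, so $\omega G_1(0)\le2\ell G_M(0)$ by (A5). Thus (A7) yields

$$W_\omega\le K(1+2\ell)\,G_M(\hat\theta)\le4.22\,G_M(\hat\theta).$$

Since $J_M(\hat\theta)=c_MX_0+G_M(\hat\theta)$ and $4.22\cdot(15/2)^2<240$, inequality (A14) proves (9). ∎

### A5. Proof of Proposition 5(b)

*The instance.* Take $r=x_0=0$ and $b\equiv0$. Put

$$h=1/Q,\qquad A=50/c_M,\qquad\varepsilon=1/(100c_M),$$

$$t_0=2h,\quad t_1=3h,\quad t_2=t_1+Q^{-4/3},\quad t_3=t_2+Q^{-2},\quad T=t_3+1.$$

On $[t_1,t_3]$, let $\xi(t)=Q^2(t_2-t)_+\in[0,Q^{2/3}]$. Choose the scores so that $a$ and $k$ are as follows.

| Interval | $a$ | $k$ |
|---|---|---|
| $[0,h)$ | $\varepsilon/h$ | $1$ |
| $[h,t_0)$ | $0$ | $1$ |
| $[t_0,t_1)$ | $A/h$ | $1$ |
| $[t_1,t_2)$ | $A(1+\xi)^{3/2}$ | $Q^2$ |
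| $[t_2,t_3)$ | $A$ | $1$ |
| $[t_3,T]$ | $0$ | $1$ |

The rival's score ratio is $Q$. We take $Q$ large, so that in particular $T\le2$. In every equilibrium, $\lambda=2ap$, $\gamma\le1$ and $\gamma(t_3)=\tanh1>1/2$. Thus $\mu\le2$ outside $[t_1,t_2)$.

Put $j=e^2/(\varepsilon c_1)$. We treat high and low constant rates separately.

*Constant rates with $1/(1-\theta)\ge jQ$.* Let $B=\int_0^hap\,dt$. For $t\le h$, formula (A1) gives $n(t)\ge he^{-B-4h}$. Hence $Be^B\ge\varepsilon jc_1e^{-4h}\ge e$, so $B\ge1$.

It follows that $y(h)\le e^{-2B}+2h\le1/2$. By (1) and the Cauchy–Schwarz inequality,

$$\tfrac12\le x(h)\le2\sqrt{\varepsilon\langle u_1^2\rangle}.$$

For large $Q$ we have $\theta\ge1/2$, so the manufacturer pays at least $1/(32\varepsilon)>2c_M$. This exceeds its revenue, and $J_M(\theta)<0$.

*Constant rates with $1/(1-\theta)\le jQ$.* For $t\in[t_1,t_3]$, put $L(t)=\int_t^{t_3}\lambda\,ds$. Equation (8) gives $-\frac d{dt}(1/\gamma)\le\lambda/\gamma+k$. Therefore

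$$1/\gamma(t)\le e^{L(t)}(3+\xi(t)).$$

Move backward from $t_3$ for as long as $L\le\log(4/3)$. On the part of this range inside $[t_1,t_2)$, we have $\mu\ge\frac32Q^2/(3+\xi)$. Throughout the range, then,

$$R(t)\le t_3-t+(1+\xi/3)^{-3/2}=O\big((1+\xi)^{-3/2}\big).\tag{A15}$$

Since $n\le R$, this gives $\lambda\le2jQc_1aR=O(Q)$, and hence $L=O(Q^{-1/3})$. For large $Q$, continuity shows that $L$ never reaches $\log(4/3)$. Thus (A15) holds on all of $[t_1,t_3]$.

For $t\le t_1$, we then have $R(t)\le3h+R(t_1)=O(1/Q)$. Consequently,

$$\langle aR^2\rangle=O(Q^{-2})\Big(\varepsilon+2A+A\int_0^\infty(1+\xi)^{-3/2}d\xi\Big)=O(Q^{-2}).$$

By (A9), $J_M(\theta)=G_M(\theta)\le O(Q^{-2})$, uniformly over these rates.

*A profitable schedule.* Fix a large $Q$, and then take $N$ sufficiently large. Prescribe

$$\lambda=\frac2\tau\ \text{ on }[t_0,t_1),\quad\text{where }\tau=t_1-t+\frac2N\le2h,$$

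with $\lambda=N$ on $[t_1,t_3)$ and $\lambda=0$ afterward.

On $[t_0,T]$, solve (8) and $D_\mu n=1-\lambda n/2$ with this $\lambda$. On $[t_1,t_3]$,

$$\gamma\le1/N+e^{-N(t_3-t)},\qquad n\le2/N+e^{-N(t_3-t)/2}.\tag{A16}$$

Both functions grow backward in time at rate at most one. Hence $\gamma\le\tau$ and $n\le2\tau$ on $[t_0,t_1]$.

Define $\theta=1-2ac_1n/\lambda$ on $[t_0,t_3)$ and $\theta=0$ elsewhere. The quantity $2ac_1n/\lambda$ is at most $8Ac_1h<1$ on $[t_0,t_1)$, and it is below one on $[t_1,t_3)$ for large $N$. For fixed $N$ it is bounded away from zero on $[t_0,t_3)$. Thus $\theta$ is a subsidy schedule. By uniqueness, its equilibrium has the prescribed $\lambda$ on $[t_0,T]$.

The manufacturer's payment is at most $\int_{t_0}^{t_3}\lambda^2y/(4a)\,dt$. We bound this in two parts.

On $[t_0,t_1]$, we have $\dot y\le-2y/\tau+2\tau$, so

$$y/\tau^2\le h^{-2}+2\log(2h/\tau).$$

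The payment on this interval is at most $(1+4h^2)/A\le2/A$. Moreover, $Ny(t_1)\to0$ as $N\to\infty$.

On $[t_1,t_3]$, estimate (A16) gives $\mu\le3Q^2/N+2e^{-N(t_3-t)}$ for large $N$. Integrating $\dot y\le-Ny+\mu$ yields

$$y(t)\le y(t_1)e^{-N(t-t_1)}+\frac{3Q^2}{N^2}+\frac{e^{-N(t_3-t)}}N.$$

On this interval $a\ge A$, and $\int_{t_1}^{t_3}(Q^2/a)\,dt\le3/A$. The payment here is therefore at most

$$\frac{Ny(t_1)+9+1}{4A}\le\frac3A.$$

The total payment is at most $5/A=0.1\,c_M$.

Finally, $x(t_3)\to1$ as $N\to\infty$, and $\mu\le2$ after $t_3$. For large $N$,

$$\langle x\rangle\ge x(t_3)\,\frac{1-e^{-2}}2\ge0.4.$$

Hence $J_M\ge0.3\,c_M$. ∎
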